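\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rot}{\mathcal{R}}

\title{Global tracking of thrust vectoring UAVs with order-optimal\\
attitude error for large torque limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies pose tracking for a rigid aerial vehicle whose force lies in
a spherical sector of half-angle $\theta_M$ and whose torque is bounded by
$\tau_M$. The position command has bounded jerk and snap and stays away from
free fall and full thrust. The attitude command has bounded angular velocity
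and acceleration, and need not be compatible with the sector. Let
$\varepsilon=\Omega\sqrt{\lambda_M/\tau_M}$, where $\Omega$ is the rate of the
commands and $\lambda_M$ is the largest moment of inertia. For $\varepsilon$
below an absolute constant, an explicit causal controller respects all input
limits and tracks the position exponentially from every initial state.
Asymptotically, its attitude error exceeds that of the closest feasible attitude
by $O(\varepsilon)$, and by $O(\min\{\theta_M,\varepsilon^2\})$ if the commanded
body axis stays within $150^\circ$ of the required force. For small
$\varepsilon$, both orders are worst-case optimal up to factors depending only
on the condition number of the inertia matrix, even against inputs that know
the whole command in advance. Feasible commands, including those on the
boundary of the cone, can be tracked with no residual error.
\end{abstract}

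\section{Introduction}

An Unmanned Aerial Vehicle (UAV) with tilted or tiltable propellers can turn its
thrust with respect to the airframe, and can therefore change its attitude
without leaving a prescribed path. This freedom is limited. In a common model
the force is confined to a cone of half-angle $\theta_M$ about one body axis, so
that a position command and an attitude command may be in conflict. The usual
policy is to track the position and to stay as close to the commanded attitude
as the cone permits.

Hua, Hamel and Samson \cite{Hua} implement this policy with angular velocities
as control inputs. Franchi et al.\ \cite{Franchi} select the best feasible
attitude at each instant. They prove exponential stability for a restricted set
of initial attitude errors, assuming that the selected attitude has two
derivatives. Their result on convergence to the commanded attitude requires a
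positive margin from the force constraint. The starting point of the present
work is the geometric controller of Invernizzi and Lovera \cite{IL17}, whose main
result is local exponential stability on $\mathrm{SE}(3)$ with the force in a
spherical sector. It assumes that the desired force, feedback terms included,
remains in the cone about the commanded body axis. Almost global asymptotic
tracking under a trackability condition followed in \cite{IL18}. The dynamic
planner of Invernizzi, Lovera and Zaccarian \cite{ILZ} preserves position
tracking when the two commands conflict, and recovers the commanded attitude
under trackability conditions. These designs treat the torque as unconstrained.
For a fixed thrust axis, that is for $\theta_M=0$, Martins, Cardeira and Oliveira
\cite{Martins} recently obtained robust global asymptotic and semi-global
exponential tracking of position and heading with saturated thrust and torque.
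Practical tracking through zero thrust, which is not considered here, is studied
in \cite{WW}.

To our knowledge, these works leave open how close to an infeasible attitude
command the vehicle can stay. The closest feasible attitude is in general not a
motion of a rigid body. Its velocity jumps when the command crosses the boundary
of the cone, and it can move arbitrarily fast when the commanded axis is nearly
opposite to the required force.

In this work the feasibility hypothesis and the restriction on the initial state
are both removed, and a torque limit $\tau_M$ is enforced. As in \cite{Martins},
the position command has bounded jerk and snap and stays away from free fall and
full thrust. Performance is measured by the \emph{excess}, the asymptotic amount
by which the attitude error exceeds that of the closest feasible attitude. It is
governed by the dimensionless number
$\varepsilon=\Omega\sqrt{\lambda_M/\tau_M}$, where $\Omega$ is the rate of the
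commands and $\lambda_M$ is the largest moment of inertia. For small
$\varepsilon$, the least worst-case excess compatible with position tracking is
determined up to factors that depend only on the condition number of the inertia
matrix:
\begin{center}
\begin{tabular}{lc}
\hline
Attitude commands & Order of the least worst-case excess\\
\hline
feasible, with or without a margin & $0$\\
body axis within $150^\circ$ of the required force &
$\min\{\theta_M,\varepsilon^2\}$\\
all & $\varepsilon$\\
\hline
\end{tabular}
\end{center}
The upper bounds are attained by causal feedback, with exponential position
tracking from every initial state (Proposition~\ref{prop:track} and
Theorem~\ref{thm:main}). The lower bounds hold for every admissible input that
achieves position tracking (Theorem~\ref{thm:lower}).

Several components of the design are known. The force law is that of \cite{IL17}
without its scaling factor. The two filters of the position loop, and the
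coordinates that absorb them, are those of \cite{Martins}. The attitude loop is
a saturated version of the hysteretic quaternion feedback of \cite{MST}.
Defining the feedback attitude as a correction of a nominal one is an idea used
for quadrotors in \cite{Lefeber}. The Hopf fibration is applied to quadrotor
control in \cite{WK}, and square-root braking curves are classical in
time-optimal control and in trajectory filters \cite{Lloyd,GZ}. The
contributions of this paper are the attitude planner, the resulting closed-loop
guarantees and the matching lower bounds.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:errors} defines the
commands and the excess. Section~\ref{sec:control} presents a control law that
tracks a feasible reference. Section~\ref{sec:planner} constructs such a
reference from the attitude command and states the main result.
Section~\ref{sec:limits} gives the lower bounds. The longer proofs are collected
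in the Appendix.

\section{Mathematical modelling}\label{sec:model}

The Euclidean norm and the induced matrix norm are both written $|\cdot|$, and
$r_+=\max\{r,0\}$. The standard basis of $\R^3$ is $e_1,e_2,e_3$. The hat map is
defined by $\hat ab=a\times b$ and has inverse $(\cdot)^\vee$. Bounds on
derivatives of Lipschitz functions are understood almost everywhere.

\subsection{Kinematics}

The pose of the vehicle is $(R,x)\in\SO\times\R^3$. With inertial velocity $v$
and body angular velocity $\omega$,
\begin{equation}\label{eq:kin}
\dot x=v,\qquad \dot R=R\hat\omega .
\end{equation}
The distance $d(R,S)\in[0,\pi]$ is the rotation angle of $R^TS$. It is
bi-invariant, $|R-S|\le d(R,S)$, and $\angle(Ra,Sa)\le d(R,S)$ for $a\ne0$.

A unit quaternion $q=(q_0,q_1,q_2,q_3)$ represents a rotation $\Rot(q)$, and
$\otimes$ is the quaternion product. The distance $d=d(\Rot(q),\Rot(q'))$
satisfies $\cos(d/2)=|q^Tq'|$ and $d\le\pi|q-q'|$. We identify $q$ with the pair
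of complex numbers $A(q)=q_0+iq_3$, $B(q)=q_1+iq_2$. If
$\phi=\angle(\Rot(q)e_3,e_3)$, then
\begin{equation}\label{eq:hopf}
|A(q)|=\cos(\phi/2),\qquad |B(q)|=\sin(\phi/2).
\end{equation}
Multiplying $q$ on the right by $(\cos\chi,0,0,\sin\chi)$ leaves $\Rot(q)e_3$
unchanged and multiplies $A(q)$ by $e^{i\chi}$.

\subsection{Dynamics}

The vehicle has mass $m$ and inertia matrix $J=J^T>0$, with extreme eigenvalues
$\lambda_m\le\lambda_M$ and condition number $\kappa=\lambda_M/\lambda_m$. Its
equations of motion are
\begin{equation}\label{eq:dyn}
m\dot v=-mge_3+Rf_c,\qquad J\dot\omega=-\omega\times J\omega+\tau_c .
\end{equation}
Let $\theta_M\in[0,\pi/2)$ and $\K=\{f\in\R^3: f^Te_3\ge|f|\cos\theta_M\}$. A
measurable input is \emph{admissible} if
\begin{equation}\label{eq:limits}
f_c\in\K,\qquad |f_c|\le f_M,\qquad |\tau_c|\le\tau_M ,
\end{equation}
where $f_M>mg$. This is the model of \cite{IL17} with a torque limit added.

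\section{Desired trajectory and tracking errors}\label{sec:errors}

A command is a curve $(x_d(t),R_d(t))$, $t\ge0$, with
$\dot R_d=R_d\hat\omega_d$. The force needed to follow $x_d$, and its direction,
are
\[
f_d=m(\ddot x_d+ge_3),\qquad n=f_d/|f_d| .
\]

\begin{assum}\label{ass}
The functions $f_d$, $\dot f_d$ and $\omega_d$ are Lipschitz, and there are
positive constants $f_m$, $f_M^d$ and $\Omega$ such that
\[
f_m\le|f_d|\le f_M^d<f_M,\qquad
|\omega_d|,\,|\dot n|\le\Omega,\qquad
|\dot\omega_d|,\,|\ddot n|\le\Omega^2 .
\]
\end{assum}

We call $\Omega$ the rate of the command and set
\[
\varepsilon=\Omega\sqrt{\lambda_M/\tau_M},\qquad
s=R_d^Tn,\qquad \theta_d=\angle(R_de_3,n)=\angle(e_3,s).
\]
Assumption~\ref{ass} allows $\theta_d$ to take any value in $[0,\pi]$.
Differentiating $s$ twice gives
\begin{equation}\label{eq:s}
|\dot s|\le2\Omega,\qquad |\ddot s|\le5\Omega^2 .
\end{equation}

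\begin{defn}
An attitude $R$ is \emph{feasible} at time $t$ if $R^Tn(t)\in\K$. The command is
feasible if $R_d(t)$ is feasible, that is $\theta_d(t)\le\theta_M$, for all
$t\ge0$.
\end{defn}

Unlike the definition in \cite{IL17}, this one does not involve the closed-loop
solution.

\begin{prop}[Closest feasible attitude]\label{prop:closest}
The distance from $R_d$ to the set of feasible attitudes is
$d_*=(\theta_d-\theta_M)_+$. It is attained at $R_*=R_d$ if
$\theta_d\le\theta_M$, and otherwise at $R_*=R_d\exp(d_*\hat k_*)$. Here
$k_*=(e_3\times s)/|e_3\times s|$ if $\theta_d<\pi$, and $k_*$ is any unit vector
orthogonal to $e_3$ if $\theta_d=\pi$.
\end{prop}

\begin{proof}
If $R$ is feasible, then $d(R,R_d)\ge\angle(Re_3,R_de_3)\ge\theta_d-\theta_M$.
The rotation $\exp(d_*\hat k_*)$ moves $e_3$ by the angle $d_*$ along a shortest
arc towards $s$, so $R_*$ is feasible.
\end{proof}

The translational errors are $e_x=x-x_d$ and $e_v=v-\dot x_d$. The
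\emph{excess} of a motion is
\begin{equation}\label{eq:excess}
\E=\limsup_{t\to\infty}\,\bigl[d(R(t),R_d(t))-d_*(t)\bigr].
\end{equation}

\section{Control law design}\label{sec:control}

In this section $R_p(t)$ is a reference attitude that is feasible at all times
and has a bounded Lipschitz body angular velocity $\omega_p$. Let
$\sigma(w)=w/\sqrt{1+|w|^2}$. To shorten the formulas, all gains are equal to one
except for a saturation level $\mu>0$.

The position loop is
\begin{equation}\label{eq:outer}
\begin{gathered}
\dot z_1=-z_1+z_2,\qquad \dot z_2=-z_2+u,\qquad z_1(0)=z_2(0)=0,\\
u=-\mu\sigma(w_1)-\mu\sigma(w_2),\qquad
w_1=e_x+2e_v+z_1,\qquad w_2=e_v+z_1+z_2 .
\end{gathered}
\end{equation}
It requests the inertial force $f_c^d=f_d+mz_1$, whose direction is
$n_c=f_c^d/|f_c^d|$. The reference is carried along by the shortest rotation
that takes $n$ to $n_c$:
\begin{equation}\label{eq:force}
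Q=I+\hat c+\frac{\hat c^{\,2}}{1+n^Tn_c},\quad c=n\times n_c,\qquad
R_c=QR_p,\qquad f_c=R_c^Tf_c^d .
\end{equation}
The body angular velocity $\omega_c$ of $R_c$ and its derivative are known
functions of time and of $(e_x,e_v,z_1,z_2)$.

Let $R_e=R_c^TR$, $\bar\omega=R_e^T\omega_c$ and $e_\omega=\omega-\bar\omega$.
The controller stores a unit quaternion $(\eta,\rho)\in\R\times\R^3$ of $R_e$,
with $\eta(0)\ge0$. This quaternion follows $R_e$ continuously, except that it is
replaced by $(-\eta,-\rho)$ whenever $\eta$ reaches $-1/2$. The torque is
\begin{equation}\label{eq:torque}
\tau_c=JR_e^T\dot\omega_c+\bar\omega\times J\bar\omega
-\mu\rho-\mu\sigma(e_\omega).
\end{equation}

\begin{rem}
Since $Qn=n_c$,
\begin{equation}\label{eq:direction}
f_c=|f_c^d|\,R_p^Tn\in\K .
\end{equation}
Feedback therefore never changes the direction of the force in the body frame.
For this reason no margin from the boundary of the cone is needed, and $R_p$ can
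be computed from the command alone.
\end{rem}

\begin{prop}[Tracking of a feasible reference]\label{prop:track}
Let Assumption~\ref{ass} hold, let $R_p$ be as above, and suppose that
\begin{equation}\label{eq:torquecond}
\lambda_M\bigl(\|\dot\omega_p\|_\infty+\|\omega_p\|_\infty^2\bigr)<\tau_M .
\end{equation}
For every sufficiently small $\mu>0$ there are $\lambda>0$ and a nondecreasing
function $M$ with the following property. For every initial state of
\eqref{eq:kin}, \eqref{eq:dyn}, the control law
\eqref{eq:outer}--\eqref{eq:torque} gives a solution on $[0,\infty)$ with
finitely many quaternion resets, the input is admissible with $f_c\neq0$, and the
error $\mathsf e=|e_x|+|e_v|+d(R,R_p)+|\omega-\omega_p|$ satisfies
\begin{equation}\label{eq:exp}
\mathsf e(t)\le M(\mathsf e(0))\,\mathsf e(0)\,e^{-\lambda t},\qquad t\ge0 .
\end{equation}
The threshold on $\mu$, the rate $\lambda$ and the function $M$ depend on $x_d$
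and $R_p$ only through $f_m$, $f_M^d$ and bounds on $\dot f_d$, $\ddot f_d$,
$\omega_p$, $\dot\omega_p$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

In particular, if $\varepsilon<1/\sqrt2$, every feasible command is tracked from
every initial state by taking $R_p=R_d$, whatever the value of $\theta_M$.

\section{Reference attitude computation}\label{sec:planner}

The planner has one parameter $\delta\in(0,1/20]$ and uses only present and past
values of the command. It first builds a regular rotation that takes $e_3$ to
$s$. It then decides how much of that rotation to apply to $R_d$.

\subsection{Aligning rotation}

Let $p$ be a unit quaternion with
\[
\dot p=\tfrac12(0,s\times\dot s)\otimes p,\qquad \Rot(p(0))e_3=s(0).
\]
Then $\Rot(p)e_3=s$ at all times, so $a=A(p)$ has modulus $\cos(\theta_d/2)$.
For every phase $\chi$, the quaternion
\begin{equation}\label{eq:q}
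q=p\otimes(\cos\chi,0,0,\sin\chi)
\end{equation}
also satisfies $\Rot(q)e_3=s$, and $q_0=\operatorname{Re}(ae^{i\chi})$. The
rotation is shortest for $\chi=-\arg a$. This phase can vary quickly when $|a|$
is small, but then every phase is nearly optimal.

Set $t_j=j\delta/\Omega$ for $j\ge0$. At time $t_j$, choose a function $\chi_j$
on $[t_j,t_{j+2}]$ as follows, with the convention $\chi_{-1}=0$.
\begin{itemize}
\item If $|a(t_j)|\ge3\delta$, then $\chi_j$ is a continuous branch of $-\arg a$
with $|\chi_j(t_j)-\chi_{j-1}(t_j)|\le\pi$.
\item Otherwise $\chi_j$ is the constant $\chi_{j-1}(t_j)$.
\end{itemize}
The phase used in \eqref{eq:q} is $\chi=\chi_0$ on $[t_0,t_1]$ and, on
$[t_j,t_{j+1}]$ with $j\ge1$,
\begin{equation}\label{eq:blend}
\chi=\chi_{j-1}+(3r^2-2r^3)(\chi_j-\chi_{j-1}),\qquad r=\Omega(t-t_j)/\delta .
\end{equation}
Write $q=(\cos(\psi/2),\,k\sin(\psi/2))$ with $\psi\in[0,2\pi]$ and $|k|=1$, so
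that $\exp(\psi\hat k)e_3=s$.

\subsection{Braking filter}

A rotation of $R_d$ about $k$ by $(\psi-\theta_M)_+$ restores feasibility, but
this angle has corners. They must be rounded from above, without preview, and
without disturbing a command that only touches the boundary of the cone. A
first-order equation achieves all three.

\begin{prop}[Braking filter]\label{prop:filter}
Let $L,b>0$, and let $y\in C^1([0,\infty))$ have $|\dot y|\le L$ and a
$b$-Lipschitz derivative. With $\varphi(r)=\sqrt{2b\,r_+}$, the equation
\begin{equation}\label{eq:filter}
\dot\beta=\max\{-\varphi(\beta),\ \dot y-\varphi(\beta-y)\},\qquad
\beta(0)=y(0)_+ ,
\end{equation}
has a unique solution on $[0,\infty)$. The solution and the gap $G=\beta-y_+$
have the following properties.
\begin{enumerate}
\item[(a)] $0\le G\le L^2/(8b)$, and $G=0$ whenever $|y|\ge L^2/(2b)$.
\item[(b)] $|\dot\beta|\le L$, and $\dot\beta$ is $2b$-Lipschitz.
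\item[(c)] If $y\le0$ on $[T,\infty)$, or $y\ge0$ on $[T,\infty)$, then
$G(t)\le G(T)e^{-b(t-T)/L}$ for $t\ge T$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

If $\theta_M\ge50\delta^2$, the filter is run with $b=\Omega^2/\delta^2$ and with
a clipped version of $\theta_d-\theta_M$ as its input:
\begin{equation}\label{eq:y}
y=\frac{\theta_M}{4}\,\gamma\Bigl(\frac{4(\theta_d-\theta_M)}{\theta_M}\Bigr),
\qquad \gamma(r)=\int_0^r\min\{1,(2-|r'|)_+\}\,dr' .
\end{equation}
If the cone is narrower, the body axis is simply aligned with $n$. The reference
attitude is
\begin{equation}\label{eq:Rp}
R_p=R_d\exp(\alpha\hat k),\qquad
\alpha=\begin{cases}(\psi-\theta_M)_++G,&\theta_M\ge50\delta^2,\\
\psi,&\theta_M<50\delta^2.\end{cases}
\end{equation}
It is shown in the Appendix that $0\le\alpha\le\psi<2\pi$, so $R_p$ is well
defined also when $\psi=0$.

\begin{prop}[Properties of the planner]\label{prop:planner}
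There is an absolute constant $C_0$ such that, under Assumption~\ref{ass} and for
every $\delta\in(0,1/20]$, the following statements hold.
\begin{enumerate}
\item[(a)] $R_p$ is feasible at all times, $\omega_p$ is Lipschitz, and
$\|\dot\omega_p\|_\infty+\|\omega_p\|_\infty^2\le C_0\Omega^2/\delta^2$.
\item[(b)] At all times, $d(R_p,R_d)-d_*\le\min\{\theta_M,50\delta^2\}+21\delta$.
The term $21\delta$ can be omitted when $\theta_d\le5\pi/6$.
\item[(c)] When $\theta_d\le5\pi/6$, one has $R_p=R_*$ if $\theta_M=0$, and
$d(R_p,R_*)\le G$ if $\theta_M\ge50\delta^2$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:planner}.
\end{proof}

\subsection{Full motion}

\begin{thm}[Tracking without a feasibility hypothesis]\label{thm:main}
Let $\theta_M\in[0,\pi/2)$, let Assumption~\ref{ass} hold, and suppose that
\[
\delta:=\sqrt{2C_0}\,\varepsilon\le1/20 .
\]
Apply the control law \eqref{eq:outer}--\eqref{eq:torque} with the reference
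\eqref{eq:Rp} and a sufficiently small $\mu$. Then, for every initial state:
\begin{enumerate}
\item[(i)] The input is admissible and \eqref{eq:exp} holds. In particular,
$e_x$ and $e_v$ converge to zero exponentially.
\item[(ii)] $\E\le24\,\delta$.
\item[(iii)] If $\theta_d\le5\pi/6$ for all large $t$, then
$\E\le\min\{\theta_M,50\,\delta^2\}$.
\item[(iv)] Suppose that $\theta_M=0$ or $\theta_M\ge50\delta^2$. If the command
is feasible, then \eqref{eq:exp} holds with $R_p=R_d$. If $\theta_d\le\theta_M$
for all large $t$, or $\theta_M\le\theta_d\le5\pi/6$ for all large $t$, then
$d(R,R_*)$ converges to zero exponentially.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:planner}(a), the left side of \eqref{eq:torquecond} is
at most $\lambda_MC_0\Omega^2/\delta^2=\tau_M/2$. Proposition~\ref{prop:track}
gives (i). Since $d(R,R_p)\to0$ and $50\delta^2\le3\delta$,
Proposition~\ref{prop:planner}(b) gives (ii) and (iii). For $\theta_M=0$, item
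(iv) follows from Proposition~\ref{prop:planner}(c). For
$\theta_M\ge50\delta^2$, the signal $y$ has the sign of $\theta_d-\theta_M$.
Proposition~\ref{prop:filter}(c) then shows that $G$ decays exponentially, and
that $G\equiv0$ for a feasible command because $G(0)=0$. Again
Proposition~\ref{prop:planner}(c) applies.
\end{proof}

\begin{rem}
If the torque is unconstrained, as in \cite{IL17}, any $\delta\in(0,1/20]$ may be
used. The excess can then be made arbitrarily small, and the condition on
$\theta_M$ in (iv) can always be met.
\end{rem}

\begin{rem}
For $\theta_M>0$, a continuous memoryless planner cannot make the excess small.
At hover it is a continuous map $P$ from $\SO$ into the feasible set, so it is not
onto. If $d(P(R),R)<\pi$ for all $R$, the shortest geodesics would give a homotopy
from $P$ to the identity. Then $P$ would have degree one and would be onto. Hence
some constant command has planned error $\pi$, and excess at least $\theta_M$.
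This obstruction is of the same kind as the one in \cite{BB}.
\end{rem}

\section{Performance limits}\label{sec:limits}

Two examples show that the orders in Theorem~\ref{thm:main} cannot be improved.
In both the vehicle is asked to hover, so $x_d=0$ and $n=e_3$. Let
\[
N=1+(1+\kappa)^3,\qquad \nu=\frac1{30N},\qquad
h=\frac{\nu\varepsilon}{\sqrt\kappa},
\]
and consider the attitude commands
\begin{align}
R_d(t)&=\exp\bigl((\theta_M+\sin\Omega t)\,\hat e_1\bigr),\label{eq:rock}\\
R_d(t)&=\exp\bigl((\pi+\Omega t)\,\hat e_1\bigr)\exp(h\hat e_2).\label{eq:roll}
\end{align}
The first rocks across the boundary of the cone and has
$\theta_d\le\theta_M+1<5\pi/6$. The second is a steady roll that narrowly misses
the inverted position. Both satisfy Assumption~\ref{ass} with rate $\Omega$.

\begin{thm}[Lower bounds on the excess]\label{thm:lower}
Let $\theta_M\in[0,\pi/2)$ and $\varepsilon\le1/(15N)$. Every solution of
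\eqref{eq:kin}, \eqref{eq:dyn} with an admissible input and with $x(t)\to0$
satisfies
\[
\E\ge\frac1{12}\min\Bigl\{\theta_M,\frac{\varepsilon^2}{4N\kappa}\Bigr\}
\quad\text{for the command \eqref{eq:rock}},\qquad
\E\ge\frac{\nu^3}{\sqrt\kappa}\,\varepsilon
\quad\text{for the command \eqref{eq:roll}}.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The initial state and the input in Theorem~\ref{thm:lower} may be chosen with
full knowledge of the command. Preview therefore improves the worst-case excess
by at most a factor depending on $\kappa$.

\section{Conclusions}

For the commands of Assumption~\ref{ass} and a sufficiently large torque limit, a
thrust vectoring UAV can track its position from every initial state while its
attitude approaches the best that the cone allows, up to a small excess. For
fixed $\theta_M>0$, inertia and command rate, the least worst-case excess has
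order $\tau_M^{-1/2}$ over all attitude commands, and order $\tau_M^{-1}$ over
those with $\theta_d\le5\pi/6$. The numerical constants have not been optimized,
so the threshold on $\varepsilon$ is conservative. The analysis assumes an exact
model and independent limits on force and torque. Sharp constants, disturbances
and coupled wrench constraints are left for future work.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:track}}\label{app:track}

Here $C$ denotes constants that depend only on the vehicle and on the bounds
listed in the proposition.

\subsubsection{Input constraints}

Take $4m\mu\le f_m$ and $2m\mu\le f_M-f_M^d$. Since $|u|\le2\mu$, the filters in
\eqref{eq:outer} satisfy $|z_1|,|z_2|\le2\mu$, $|\dot z_1|\le4\mu$ and
$|\ddot z_1|\le8\mu$. Hence $f_m/2\le|f_c|\le f_M$ and $n^Tn_c>0$. By
\eqref{eq:direction}, $f_c\in\K$.

The matrix $Q$ is a smooth function of $(f_d,z_1)$ near the compact set
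$f_m\le|f_d|\le f_M^d$, $|z_1|\le f_m/(2m)$. It equals $I$ when $z_1=0$, so its
first two derivatives with respect to $f_d$ are $O(|z_1|)$. The chain rule gives
$|Q-I|+|\dot Q|\le C(|z_1|+|z_2|)$ and $|\ddot Q|\le C\mu$. From
$\omega_c=\omega_p+R_p^T(Q^T\dot Q)^\vee$ we get
\begin{equation}\label{eq:RcRp}
d(R_c,R_p)+|\omega_c-\omega_p|\le C(|z_1|+|z_2|),\qquad
|\dot\omega_c-\dot\omega_p|\le C\mu .
\end{equation}
Therefore
\[
|\tau_c|\le\lambda_M\bigl(|\dot\omega_c|+|\omega_c|^2\bigr)+2\mu
\le\lambda_M\bigl(\|\dot\omega_p\|_\infty+\|\omega_p\|_\infty^2\bigr)+C\mu,
\]
which is at most $\tau_M$ for small $\mu$. Fix such a $\mu$.

Let $X=|w_1|+|w_2|+|z_1|+|z_2|+|\rho|+|e_\omega|$. We have
$2|\rho|=|R_e-I|\le d(R,R_c)\le\pi|\rho|$. Together with \eqref{eq:RcRp} and
$z_1(0)=z_2(0)=0$, this gives
\begin{equation}\label{eq:equiv}
\mathsf e(t)\le CX(t),\qquad X(0)\le C\,\mathsf e(0).
\end{equation}
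Fix $r>0$ and a time $T$ with $X(T)\le r$. In the next two steps $t\ge T$, and
$C_r,c_r$ denote positive constants that may also depend on $r$ and $\mu$.

\subsubsection{Attitude motion}

Between resets, $\dot R_e=R_e\hat e_\omega$ and
$\dot{\bar\omega}=R_e^T\dot\omega_c-e_\omega\times\bar\omega$. Thus
\[
\dot\eta=-\tfrac12\rho^Te_\omega,\qquad
\dot\rho=\tfrac12(\eta I+\hat\rho)e_\omega,\qquad
J\dot e_\omega=\Sigma e_\omega-\mu\rho-\mu\sigma(e_\omega),
\]
where $\Sigma=\widehat{J\omega}-\hat{\bar\omega}J-J\hat{\bar\omega}$ is
skew-symmetric. The function $V=\frac12e_\omega^TJe_\omega+2\mu(1-\eta)$ satisfies
$\dot V=-\mu e_\omega^T\sigma(e_\omega)$, and it decreases by $2\mu$ at each
reset. So there are finitely many resets, and $|e_\omega|,|\Sigma|\le C_r$.
Because $\eta\ge-1/2$, we have $\frac12|\rho|^2\le1-\eta\le2|\rho|^2$. Moreover,
\[
\dot V\le-c_r|e_\omega|^2,\qquad
\frac{d}{dt}\bigl(\rho^TJe_\omega\bigr)\le-\frac\mu2|\rho|^2+C_r|e_\omega|^2 .
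\]
Choose $p_1>0$ small in terms of $r$, and set $W=V+p_1\rho^TJe_\omega$. Then $W$ is
bounded above and below by positive multiples of $|\rho|^2+|e_\omega|^2$, and
$\dot W\le-c_rW$ between resets. At a reset, $W$ changes by at most
$-2\mu+2p_1\lambda_M|e_\omega|\le0$. Hence
\begin{equation}\label{eq:att}
|\rho(t)|+|e_\omega(t)|\le C_re^{-c_r(t-T)}X(T).
\end{equation}

\subsubsection{Full motion}

We have $\dot e_v=z_1+\Delta$, where $\Delta=(RR_c^T-I)f_c^d/m$ satisfies
$|\Delta|\le2f_M|\rho|/m$. It follows that
\[
\dot w_1=w_2+2\Delta,\qquad \dot w_2=-\mu\sigma(w_1)-\mu\sigma(w_2)+\Delta .
\]
For $U=\mu(\sqrt{1+|w_1|^2}-1)+\frac12|w_2|^2$,
\[
\dot U=-\mu w_2^T\sigma(w_2)+(2\mu\sigma(w_1)+w_2)^T\Delta
\le(2\mu+\sqrt{2U})|\Delta| .
\]
By \eqref{eq:att}, the integral of $|\Delta|$ is at most $C_r$. So
$|w_1|,|w_2|\le C_r$, and the solution exists for all times. On this bounded set,
\[
\dot U\le-c_r|w_2|^2+C_r(|w_1|+|w_2|)|\Delta|,\qquad
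\frac d{dt}(w_1^Tw_2)\le-c_r|w_1|^2+C_r|w_2|^2+C_r|\Delta|^2 .
\]
For $p_2>0$ small in terms of $r$, the function $W_x=U+p_2w_1^Tw_2$ is bounded
above and below by positive multiples of $|w_1|^2+|w_2|^2$, and
$\dot W_x\le-c_rW_x+C_r|\Delta|^2$. Thus $w_1$ and $w_2$ obey an estimate of the
form \eqref{eq:att}. So do $z_1$ and $z_2$, which are the states of a stable
linear filter with input $|u|\le\mu(|w_1|+|w_2|)$. We conclude that
\[
X(t)\le C_re^{-c_r(t-T)}X(T).
\]
If $X(0)\le r$, this estimate gives a time $T_r$, depending only on $r$, with
$X(T_r)\le1$. From $T_r$ onwards it applies with $r=1$. Let $\lambda$ be the rate
obtained for $r=1$. Then $X(t)\le C_re^{-\lambda t}X(0)$, and \eqref{eq:exp}
follows from \eqref{eq:equiv}. \qed

\subsection{Proof of Proposition \ref{prop:filter}}\label{app:filter}

The right side of \eqref{eq:filter} is continuous, is nonincreasing in $\beta$,
and lies between $-\varphi(\beta)$ and $L$. Hence there is a unique forward
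solution, of class $C^1$ on $[0,\infty)$. If $\beta\le0$ then $\dot\beta\ge0$, and
if $\beta\le y$ then $\dot\beta\ge\dot y$. Therefore $\beta\ge y_+$.

Put $r_1=\varphi(\beta)$ and $r_2=\varphi(\beta-y)$, so that
$\dot\beta=\max\{-r_1,\dot y-r_2\}$. The substitution
$(\beta,y)\mapsto(\beta-y,-y)$ preserves \eqref{eq:filter} and $G$, and it
exchanges $r_1$ with $r_2$. We refer to it as the symmetry.

\subsubsection{Size of the gap}

We claim that
\begin{equation}\label{eq:band}
r_1r_2>0\quad\Longrightarrow\quad r_1+r_2\le L .
\end{equation}
Consider a maximal interval on which $r_1r_2>0$. At its left endpoint $T$ we have
$r_1r_2=0$, also when $T=0$. By symmetry, assume that $r_1(T)=0$. If $r_2(T)>L$,
then $\dot\beta\le0$ near $T$ and $\beta$ stays at zero, a contradiction. So
$r_1+r_2\le L$ at $T$. Inside the interval $r_1$ and $r_2$ are $C^1$. When
$\dot\beta=-r_1$,
\[
\dot r_1+\dot r_2=-b+\frac{b(-r_1-\dot y)}{r_2}\le\frac{b\,(L-r_1-r_2)}{r_2},
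\]
and the symmetric inequality holds when $\dot\beta=\dot y-r_2$. Thus $r_1+r_2$
cannot rise above $L$, which proves \eqref{eq:band}. Item (a) follows, because
$G=\min\{r_1,r_2\}^2/(2b)$ and $|y|=|r_1^2-r_2^2|/(2b)$.

\subsubsection{Regularity}

Clearly $\dot\beta\le L$. If $r_1\le L$, then $\dot\beta\ge-L$. Otherwise $r_2=0$
by \eqref{eq:band}, and $\dot\beta\ge\dot y\ge-L$.

Let $D^+$ be the upper right Dini derivative. We use the standard fact that a
continuous function with $D^+\ge0$ everywhere is nondecreasing. Where $r_1>0$ we
have $\dot r_1=b\dot\beta/r_1\ge-b$, and where $r_1=0$ we have $D^+r_1\ge0$. So
$r_1+bt$ is nondecreasing, and by symmetry so is $r_2+bt$. Over an interval of
length $l$, both $-r_1$ and $\dot y-r_2$ therefore increase by at most $2bl$. The
same holds for their maximum $\dot\beta$.

For the opposite inequality, consider a time $t$ with $\dot\beta(t)=-r_1(t)$. If
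$r_1(t)>0$, then $-r_1$ has derivative $b$ at $t$. Since $\dot\beta\ge-r_1$ at all
times, $D^+\dot\beta(t)\ge b$. If $r_1(t)=0$, then $\beta(t)=\dot\beta(t)=0$.
Since $\beta\ge0$, the mean value theorem gives times $t'\downarrow t$ with
$\dot\beta(t')\ge0$, so $D^+\dot\beta(t)\ge0$. By symmetry, at a time with
$\dot\beta=\dot y-r_2$ we have $D^+(\dot\beta-\dot y)\ge0$, and hence
$D^+\dot\beta\ge-b$. Thus $\dot\beta+bt$ is nondecreasing, which completes (b).

\subsubsection{Inputs of constant sign}

By symmetry, let $y\le0$ on $[T,\infty)$. If $t\ge T$ and $\dot y(t)>0$, then
\[
0\ge y\bigl(t+\dot y(t)/b\bigr)\ge y(t)+\dot y(t)^2/(2b).
\]
So $\dot y\le\varphi(-y)$ on $[T,\infty)$. Also $-r_1\le\varphi(-y)-r_2$, by
subadditivity of the square root. Hence $\dot\beta\le\varphi(-y)-r_2\le0$. Where
$\beta>0$, \eqref{eq:band} gives $\varphi(-y)\le r_2\le L$, and then
\[
\dot\beta\le-\frac{2b\beta}{\varphi(-y)+r_2}\le-\frac bL\,\beta .
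\]
Since $G=\beta$ on $[T,\infty)$, this proves (c). \qed

\subsection{Proof of Proposition \ref{prop:planner}}\label{app:planner}

Here $C$ denotes absolute constants.

\subsubsection{The aligning rotation}

By \eqref{eq:s}, $|\dot p|\le\Omega$ and $|\ddot p|\le4\Omega^2$, and the same
bounds hold for $a$. If $|a(t_j)|\ge3\delta$, then $|a|\ge\delta$ on
$[t_j,t_{j+2}]$. So $\chi_j$ is well defined, and
\[
|\dot\chi_j|\le\frac{|\dot a|}{|a|}\le\frac\Omega\delta,\qquad
|\ddot\chi_j|\le\frac{|\ddot a|}{|a|}+\frac{|\dot a|^2}{|a|^2}
\le\frac{2\Omega^2}{\delta^2}.
\]
The final bounds also hold when $\chi_j$ is constant. Hence
$|\chi_j-\chi_{j-1}|\le\pi+2$ on $[t_j,t_{j+1}]$. The pieces \eqref{eq:blend} join
with matching values and first derivatives. It follows that $q$ is $C^1$, with a
Lipschitz derivative, and
\begin{equation}\label{eq:qbounds}
|\dot q|\le C\Omega/\delta,\qquad |\ddot q|\le C\Omega^2/\delta^2 .
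\end{equation}

Suppose that $t\in[t_j,t_{j+1}]$ and $|a(t)|\ge5\delta$. If $j\ge1$, then
$|a(t_{j-1})|,|a(t_j)|\ge3\delta$. So $\chi_{j-1}$ and $\chi_j$ are branches of
$-\arg a$ that differ by at most $\pi$ at $t_j$, and they coincide. Thus
$q_0=|a|$ and $\psi=\theta_d$. The same conclusion is immediate for $j=0$. It
applies whenever $\theta_d\le5\pi/6$, since $\cos(5\pi/12)>1/4\ge5\delta$.

Suppose instead that $|a(t)|<5\delta$. From $|q_0|\le|a|$ we get
$\theta_d\le\psi\le2\pi-\theta_d$, so $\psi-\theta_d\le4\arcsin|a|\le21\delta$. In
summary,
\begin{equation}\label{eq:psi}
q_0\ge-\tfrac14,\qquad 0\le\psi-\theta_d\le21\delta,\qquad
\psi=\theta_d\ \text{ if }\theta_d\le5\pi/6 .
\end{equation}
When $0<\theta_d\le5\pi/6$, $\Rot(q)$ is the shortest rotation from $e_3$ to $s$,
so $k=k_*$.

\subsubsection{The filter input}

Let $\theta_M\ge50\delta^2$. For $0<\theta_d<\pi$, the identity
$\cos\theta_d=e_3^Ts$ and \eqref{eq:s} give
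\begin{equation}\label{eq:theta}
|\dot\theta_d|\le2\Omega,\qquad |\ddot\theta_d|\le9\Omega^2/\sin\theta_d .
\end{equation}
The function of $\theta_d$ in \eqref{eq:y} is locally constant outside
$[\theta_M/2,3\theta_M/2]$, and on this interval $\sin\theta_d\ge\theta_M/3$.
Hence $y$ is $C^1$ with a Lipschitz derivative, and
\[
|\dot y|\le2\Omega,\qquad |\ddot y|\le(27+16)\,\Omega^2/\theta_M\le b .
\]
Proposition~\ref{prop:filter} applies with $L=2\Omega$. Since
$y=\theta_d-\theta_M$ for $|\theta_d-\theta_M|\le\theta_M/4$, and
$2\delta^2<\theta_M/4$, we obtain
\begin{equation}\label{eq:G}
0\le G\le\delta^2/2,\qquad G=0\ \text{ if }|\theta_d-\theta_M|\ge2\delta^2 .
\end{equation}

\subsubsection{Feasibility and accuracy}

In both cases of \eqref{eq:Rp} we have $(\psi-\theta_M)_+\le\alpha\le\psi$. In the
first case this follows from \eqref{eq:G}, because $G>0$ forces
$\min\{\psi,\theta_M\}\ge48\delta^2$. Consequently,
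\[
\angle(R_pe_3,n)=\angle\bigl(\exp(\alpha\hat k)e_3,\exp(\psi\hat k)e_3\bigr)
\le\psi-\alpha\le\theta_M ,
\]
so $R_p$ is feasible. In both cases we also have
\[
d(R_p,R_d)\le\alpha\le(\psi-\theta_M)_++\min\{\theta_M,50\delta^2\}.
\]
With \eqref{eq:psi}, this proves (b). When $\theta_d\le5\pi/6$, we have
$R_*=R_d\exp(d_*\hat k)$. Moreover, $\alpha=d_*$ if $\theta_M=0$ and
$\alpha=d_*+G$ if $\theta_M\ge50\delta^2$. This proves (c).

\subsubsection{Angular velocity and acceleration}

We show that $\zeta=\alpha k$ is $C^1$ with a Lipschitz derivative, and that
\begin{equation}\label{eq:zeta}
|\dot\zeta|\le C\Omega/\delta,\qquad |\ddot\zeta|\le C\Omega^2/\delta^2 .
\end{equation}
Since $|\zeta|\le2\pi$ and $R_p=R_d\exp\hat\zeta$, this will complete (a).

If $\theta_M<50\delta^2$, then $\zeta=\psi k$ is twice the quaternion logarithm of
$q$. This map is smooth on the compact set $q_0\ge-1/4$, so \eqref{eq:qbounds}
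gives \eqref{eq:zeta}. If $\theta_M\ge50\delta^2$, the time axis is covered by
three relatively open sets.
\begin{enumerate}
\item Where $\theta_d<3\theta_M/4$, we have $\zeta=0$.
\item Where $\theta_M/2<\theta_d<5\pi/6$, we have $k=(e_3\times s)/\sin\theta_d$
and $\sin\theta_d\ge\theta_d/6$. Hence $|\dot k|\le C\Omega/\theta_d$ and
$|\ddot k|\le C\Omega^2/\theta_d^2$. By \eqref{eq:G}, $\alpha$ coincides near each
time with one of $0$, $\beta$ and $\theta_d-\theta_M$.
Proposition~\ref{prop:filter}(b) and \eqref{eq:theta} give
$|\dot\alpha|\le2\Omega$ and $|\ddot\alpha|\le2b+C\Omega^2/\theta_d$. Since
$\alpha\le\theta_d$ and $\theta_d\ge25\delta^2$, the product rule gives
\eqref{eq:zeta}.
\item Where $\theta_d>2\pi/3$, we have $\zeta=(\psi-\theta_M)k$. This is a smooth
function of $q$ on the compact set $-1/4\le q_0\le1/2$, with derivatives bounded
uniformly in $\theta_M$. Again \eqref{eq:qbounds} gives \eqref{eq:zeta}. \qed
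\end{enumerate}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\ell=\sqrt{\lambda_m/\tau_M}$. Then
$\Omega\ell=\varepsilon/\sqrt\kappa\le1/(15N)$ and $h=\nu\Omega\ell$. Both claimed
bounds are smaller than $\Omega\ell$, so we may assume that $\E<\Omega\ell$.

\subsubsection{Confined attitude motions}

\begin{lem}\label{lem:rate}
Consider an attitude motion on $[T-\ell,T+\ell]$ with $|\tau_c|\le\tau_M$. If
$d(R(t),R(T))<1/(2N)$ on $[T-\ell,T]$, then $|\omega|\le N/\ell$ and
$|\ddot R|\le N/\ell^2$ on $[T-\ell,T+\ell]$.
\end{lem}

\begin{proof}
Let $\varpi=\max\{|\omega(T)|,1/\ell\}$. The angular momentum $RJ\omega$ is
$\tau_M$-Lipschitz, and $|\dot\omega|\le\ell^{-2}+\kappa|\omega|^2$. For
$|t-T|\le1/\varpi$ it follows that
\[
|\omega|\le\kappa\varpi+\frac1{\ell^2\varpi}\le(1+\kappa)\varpi,\qquad
|\ddot R|\le|\dot\omega|+|\omega|^2\le N\varpi^2 .
\]
If $\varpi>1/\ell$, then $|\dot R(T)|=\varpi$. Taylor's formula with
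$l=1/(N\varpi)<\ell$ gives
\[
|R(T-l)-R(T)|\ge\varpi l-\tfrac12N\varpi^2l^2=1/(2N),
\]
contrary to the hypothesis. So $\varpi=1/\ell$.
\end{proof}

\subsubsection{A limit motion}

Both commands have period $2\pi/\Omega$. Let $T$ be congruent, modulo the period,
to $0$ for \eqref{eq:rock} and to $\pi/\Omega$ for \eqref{eq:roll}. On
$[T-\ell,T]$ we have $d_*\le2\Omega\ell$. For large $T$, therefore,
$d(R,R_d)\le3\Omega\ell$ on this interval, and
\begin{equation}\label{eq:confined}
d(R(t),R(T))\le7\Omega\ell<1/(2N),\qquad t\in[T-\ell,T].
\end{equation}
By Lemma~\ref{lem:rate}, $|\omega|\le N/\ell$ once in every sufficiently late
period. Since $RJ\omega$ is Lipschitz, $\omega$ is bounded, and so is
$\dot\omega$.

By the Arzel\`a--Ascoli theorem, a sequence of shifts of $(R,\omega)$ by
increasing multiples of the period converges locally uniformly on $\R$. From now
on $(R,\omega)$ denotes the limit. It satisfies $\dot R=R\hat\omega$, and
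$RJ\omega$ is $\tau_M$-Lipschitz, so it is an attitude motion with
$|\tau_c|\le\tau_M$. For all $t\in\R$,
\begin{equation}\label{eq:limit}
d(R,R_d)\le d_*+\E,\qquad \angle(Re_3,e_3)\le\theta_M .
\end{equation}
The first inequality follows from \eqref{eq:excess}. If the second failed at some
$t$, then $e_3$ would lie outside the closed convex cone $R(t)\K$. There would be
a unit vector $w$ with $w^Te_3>0$ and $w^TR(t)f\le0$ for all $f\in\K$. As
$|f_c|\le f_M$, all sufficiently late shifts would then satisfy
$w^T\ddot x\le-\frac12g\,w^Te_3$ on a fixed interval about $t$. Their second
differences on that interval would stay away from zero, contradicting $x\to0$.
Note that \eqref{eq:limit} and Proposition~\ref{prop:closest} imply $\E\ge0$.

\subsubsection{Crossing the boundary of the cone}

Consider \eqref{eq:rock}. Inequality \eqref{eq:confined} passes to the limit with
$T=0$, so $|\ddot R|\le N/\ell^2$ on $[-\ell,\ell]$. Let
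$w=(0,-\cos\theta_M,-\sin\theta_M)$ and $Y=w^TRe_3$. The cone condition in
\eqref{eq:limit} gives $Y\le0$, while $w^TR_de_3=\sin(\sin\Omega t)$.

Set $r=\min\{\theta_M,(\Omega\ell)^2/(4N)\}$ and $l=r/\Omega\le\ell$. At $t=0$ and
$t=-l$ we have $d_*=0$. Hence $Y(0)\ge-\E$ and
$Y(-l)\le-\sin(\sin r)+\E\le-r/2+\E$. It follows that
\[
\frac r2-3\E\le2Y(0)-Y(l)-Y(-l)\le\frac{Nl^2}{\ell^2}
=\frac{Nr^2}{(\Omega\ell)^2}\le\frac r4 .
\]
Thus $\E\ge r/12$, which is the first bound.

\subsubsection{Passing near the inverted position}

Consider \eqref{eq:roll}, and suppose for a contradiction that $\E\le\nu^2h$. For
$t\in[-2\ell,0]$ put $\vartheta=-\Omega t/2\in[0,\Omega\ell]$. A quaternion $q_d$
of $R_d$ has complex coordinates
\[
A_d=\sin\vartheta\cos\tfrac h2+i\cos\vartheta\sin\tfrac h2,\qquad
B_d=\cos\vartheta\cos\tfrac h2+i\sin\vartheta\sin\tfrac h2 .
\]
They satisfy $|B_d|>|A_d|\ge\sin(h/2)\ge h/3$. In particular, $\theta_d>\pi/2$.
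For $\phi\in[0,\theta_M]$, let $q^\phi$ be the unit quaternion with coordinates
\[
\bigl(\cos(\phi/2)\,A_d/|A_d|,\ \sin(\phi/2)\,B_d/|B_d|\bigr),
\]
and let $S=\Rot(q^{\theta_M})$.

We first show that $R$ is close to $S$. Let $\phi=\angle(Re_3,e_3)$ and
$d=d(R,R_d)$. By \eqref{eq:limit},
$\theta_d-\phi\le d\le\theta_d-\theta_M+\E$, so both $\theta_M-\phi$ and
$d-(\theta_d-\phi)$ lie in $[0,\E]$. Choose a quaternion $q$ of $R$, with
coordinates $(A,B)$, such that $q^Tq_d=\cos(d/2)$. Define the nonnegative numbers
\[
D_A=|A|-\frac{\operatorname{Re}(A\overline{A_d})}{|A_d|},\qquad
D_B=|B|-\frac{\operatorname{Re}(B\overline{B_d})}{|B_d|}.
\]
By \eqref{eq:hopf},
\[
|A_d|D_A+|B_d|D_B=\cos\frac{\theta_d-\phi}2-\cos\frac d2\le\frac\E2 .
\]
Therefore $|q-q^\phi|^2=2(|A|D_A+|B|D_B)\le3\E/h\le3\nu^2$. Since
$d(\Rot(q^\phi),S)=\theta_M-\phi\le\E$, we obtain
\begin{equation}\label{eq:close}
d(R,S)\le\pi\sqrt3\,\nu+\nu^2h\le6\nu\qquad\text{on }[-2\ell,0].
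\end{equation}

Next, $S$ is almost at rest on $[-2\ell,-\ell]$. There
$\vartheta\ge\Omega\ell/2\ge h/2$, so
\[
0\le\arg A_d\le\frac{\tan(h/2)}{\tan\vartheta}\le\frac h{2\vartheta}\le\nu,\qquad
0\le\arg B_d\le\tan\vartheta\tan\frac h2\le\nu .
\]
Any two values of $q^{\theta_M}$ on this interval thus have inner product at
least $\cos\nu$, and $d(S(t),S(-\ell))\le2\nu$. By \eqref{eq:close},
$d(R(t),R(-\ell))\le14\nu<1/(2N)$. Lemma~\ref{lem:rate} with $T=-\ell$ gives
$|\omega|\le N/\ell$ on $[-2\ell,0]$. Hence
\begin{equation}\label{eq:slow}
d(R(0),R(-\nu\ell))\le N\nu=1/30 .
\end{equation}

Finally, $\arg A_d=\pi/4$ at $t=-\nu\ell$, where $\vartheta=h/2$, and
$\arg A_d=\pi/2$ at $t=0$. Because $\cos^2(\theta_M/2)\ge1/2$, the inner product of
the corresponding values of $q^{\theta_M}$ lies between $0$ and
$\frac12(1+\cos\frac\pi4)<\cos\frac12$. So $d(S(0),S(-\nu\ell))>1$, and
\eqref{eq:close} gives $d(R(0),R(-\nu\ell))>1-12\nu>1/30$. This contradicts
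\eqref{eq:slow}. Thus $\E>\nu^2h=\nu^3\varepsilon/\sqrt\kappa$. \qed

\end{document}
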